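# The Possible Limits of Online Regularized Learning in Reproducing Kernel Hilbert Space With Non-IID Data

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine what the online regularized learning algorithm in a reproducing kernel Hilbert space (RKHS) can converge to when its inputs are non-stationary. For the Gaussian kernel, any dense input sequence can be reordered so that, for every unknown function $f^\star$, the estimates converge in mean square to $Tf^\star$, where $T$ is any prescribed firmly nonexpansive linear operator. No other operator can occur. Among $C^2$ radial kernels with a positive, continuous, decreasing spectral density $S$, this holds if and only if $\int_1^\infty r^{-2}\log S(r)\,dr=-\infty$. We also find the drift at which the phenomenon begins. With gain $a(k)$ and regularization parameter $\lambda(k)$, a drift of order $a(k)\lambda^2(k)$ forces the algorithm and the regularization path to have the same limit. This fails if the bound is relaxed by any factor tending to infinity.**

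## I. INTRODUCTION

Online regularized learning in an RKHS is usually analyzed as a stochastic approximation of a Tikhonov regularization path. For independent and identically distributed (i.i.d.) data, this analysis was developed in [1]-[2]. Independent data with convergent marginal distributions were treated in [3]-[4].

Zhang and Li [5] studied dependent and non-stationary data through a time-varying regularization path and an *eigenvalue-wise persistence of excitation* condition. For independent data, they required the input distribution to drift by $\mathcal O(a(k)\lambda^2(k))$ per step. Chen, Li and Zhang [6] later proved mean-square and almost sure consistency when the path varies slowly and the accumulated conditional covariances dominate a strictly positive operator.

These works ask when the estimates converge to the truth. We ask what else they can converge to. For i.i.d. inputs, the limit is the minimum-norm function that agrees with the truth on the support of the inputs. For non-stationary inputs, one might expect at least a limit of weighted ridge regressions, which depends on the unknown function through a self-adjoint operator.

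The order of the data is known to matter. Cyclic anchored iterations converge to a nearest-point projection [7], whereas freely ordered products of projections can diverge [8]. Evron et al. [9] obtain almost complete forgetting in linear regression over a finite horizon, with features chosen by the adversary. Shumailov et al. [10] demonstrate reordering attacks on neural networks. In our problem the kernel fixes the features, one input sequence has to serve all unknown functions, and the whole sequence of estimates has to converge. To our knowledge, the possible limits have not been characterized in this setting.

We prove three results.

1. Under the drift bound of [5], the algorithm converges if and only if the regularization path does, and the limits agree. No excitation condition is needed.
2. Just above that bound, the limit can be any firmly nonexpansive linear image of the truth that is exact on the support of the limiting input distribution. This holds, for example, for the Gaussian kernel with a limiting distribution on a sphere, even when the regularization path has its usual i.i.d. limit.
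3. Without a drift bound, an analogue of Riemann's rearrangement theorem holds. For radial kernels, a logarithmic integral decides exactly when it is valid.

The construction uses the fact that slowly varying projections produce parallel transport [11], so that closed loops produce rotations. This idea comes from holonomic and Zeno control in quantum mechanics [12]-[13], and our use of small loops follows Ambrose and Singer [14]. The main new step is to show that three sampling points, moving in arbitrarily small neighborhoods, generate all finite-rank rotations of the functions vanishing at those points, with control of every intermediate state. A fourth point supplies damping.

Notation and symbols: $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of the RKHS, and $\|\cdot\|$ also denotes the operator norm. We write $(g\otimes h)f=\langle f,h\rangle g$ and $g\wedge h=g\otimes h-h\otimes g$. An operator $A$ is *accretive* if $\langle Af,f\rangle\ge0$ for all $f$. The total variation norm of a measure $\mu$ is $|\mu|$. The constant $C$ may change from line to line.

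## II. ONLINE REGULARIZED LEARNING AND ITS LIMITS

### A. Reproducing Kernel Hilbert Space

Let $K$ be a continuous positive semi-definite kernel on $\mathscr X\subseteq\mathbb R^d$, let $K_x=K(x,\cdot)$, and let $\mathscr H_K$ be its real, separable RKHS. For a finite measure $\mu$, put
$$\Sigma_\mu=\int K_x\otimes K_x\,d\mu(x).$$
The null space $N_\mu$ of $\Sigma_\mu$ consists of the functions vanishing on $\operatorname{supp}\mu$.

### B. Problem Formulation

The observations are
$$y(k)=f^\star(x(k))+v(k),\qquad k\ge0,$$
where $f^\star\in\mathscr H_K$. The following two assumptions are in force throughout.

*Assumption 1:* The noise $\{v(k)\}$ is a martingale difference sequence independent of $\{x(k)\}$, with $\sup_k\mathbb E v^2(k)\le\beta<\infty$.

*Assumption 2:* $\kappa=\sup_xK(x,x)<\infty$.

Let $\rho_k$ be the distribution of $x(k)$, and put $H_k=K_{x(k)}\otimes K_{x(k)}$ and $\Sigma_k=\mathbb EH_k$. Let $\Sigma_{k|k-1}$ be the conditional expectation of $H_k$ given the inputs and noises before time $k$. Dependence is measured by
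$$\varphi(k)=\sup_{u\in\mathscr H_K,\ \|u\|=1}\big(\mathbb E\|(\Sigma_{k|k-1}-\Sigma_k)u\|^2\big)^{1/2},$$
which is at most the coefficient used in [5]. It vanishes for independent streams, which include deterministic sequences.

### C. Regularization Path and Limit Maps

Starting from a deterministic $f_0$, the algorithm is
$$f_{k+1}=f_k-a(k)\big((f_k(x(k))-y(k))K_{x(k)}+\lambda(k)f_k\big).\tag{1}$$
Its regularization path is $f_\lambda(k)=(\Sigma_k+\lambda(k)I)^{-1}\Sigma_kf^\star$. Write
$$\gamma_k=a(k)\lambda(k),\qquad s_k=\sum_{j<k}\gamma_j.$$
We use the tuning conditions of [5].

*Condition 1:* The sequences $a(k)$ and $\lambda(k)$ are positive and decrease to zero.

*Condition 2:* $s_k\to\infty$ and $a(k)=o(\lambda(k))$.

*Condition 3:* $\lambda(k)-\lambda(k+1)=\mathcal O(a(k)\lambda^2(k))$.

All three hold for $a(k)=(k+1)^{-\alpha}$ and $\lambda(k)=(k+1)^{\alpha-1}$ with $1/2<\alpha<1$.

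*Definition 1:* A bounded linear operator $T$ is the *limit map* of an input stream if $\mathbb E\|f_k-Tf^\star\|^2\to0$ for all $f^\star,f_0\in\mathscr H_K$ and every noise satisfying Assumption 1.

*Definition 2:* A linear operator $T$ is *firmly nonexpansive* if $\|Tf\|^2\le\langle Tf,f\rangle$ for all $f$, or equivalently $\|2T-I\|\le1$.

*Remark 1:* These operators form a convex set invariant under $T\mapsto I-T$. They need not be self-adjoint. For fixed $f$, their values $Tf$ fill the closed ball having the segment from $0$ to $f$ as a diameter.

## III. MAIN RESULTS

All proofs are given in Section IV. We begin with the restrictions on limit maps.

*Proposition 1:* Suppose that Conditions 1-2 hold.

(i) Every limit map is firmly nonexpansive.

(ii) If an independent stream with $|\rho_k-\rho|\to0$ has limit map $T$, then $\operatorname{ran}(I-T)\subseteq N_\rho$.

(iii) Let $e,h\in\mathscr H_K$ be linearly independent, with $\inf\{|e(x)|:h(x)\ne0\}>0$. Then the orthogonal projection onto $e^\perp$ is not the limit map of any independent stream.

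*Theorem 1:* Suppose that Conditions 1-3 hold, $\varphi(k)=o(\lambda(k))$, and
$$\|\Sigma_{k+1}-\Sigma_k\|=\mathcal O(a(k)\lambda^2(k)).\tag{2}$$
Then, for all $f^\star,f_0,g\in\mathscr H_K$,
$$\mathbb E\|f_k-g\|^2\to0\quad\Longleftrightarrow\quad\|f_\lambda(k)-g\|\to0.$$
In particular, a limit map of such a stream is self-adjoint.

*Remark 2:* Condition (E) of [5] implies (2) whenever $\mathscr H_K$ embeds continuously in the Hölder space used there. The dependence requirement $\varphi(k)=\mathcal O(\lambda^2(k))$ of [5] is weakened here to $o(\lambda(k))$.

The converse results need a unique continuation property.

*Assumption 3:* The set $\mathscr X$ is open, $K\in C^2(\mathscr X\times\mathscr X)$, and no nonzero function in $\mathscr H_K$ vanishes on a nonempty open set.

Fix a probability measure $\rho$ and a positive sequence $\omega(k)\to\infty$, which may grow arbitrarily slowly. Call an independent stream *admissible* if
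$$\rho_k\ge\rho/2,\qquad|\rho_k-\rho|\to0,\qquad|\rho_{k+1}-\rho_k|\le\omega(k)a(k)\lambda^2(k).\tag{3}$$
Let $P$ be the orthogonal projection onto $N_\rho$.

*Condition 4 (escape condition):* There are points $t_n\in\mathscr X$ such that $PK_{t_n}\neq0$ and $PK_{t_n}/\|PK_{t_n}\|\to0$ weakly.

*Theorem 2:* Suppose that Assumption 3 and Conditions 1-3 hold, and that $\dim N_\rho=\infty$.

(a) Under Condition 4, the limit maps of admissible streams are exactly the firmly nonexpansive operators $T$ with $\operatorname{ran}(I-T)\subseteq N_\rho$. Each is attained by a stream for which $f_\lambda(k)\to(I-P)f^\star$ for all $f^\star$.

(b) Even without Condition 4, every nonempty open set $O\subseteq\mathscr X$ contains a set $Z$ of four points with the following property. If $T$ is firmly nonexpansive and $Tf=f$ on $\operatorname{supp}\rho\cup Z$ for all $f$, then $T$ is the limit map of an admissible stream with inputs in $\operatorname{supp}\rho\cup O$.

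*Remark 3:* Since $\|\Sigma_{k+1}-\Sigma_k\|\le\kappa|\rho_{k+1}-\rho_k|$, the order in (2) is sharp. In (a), the regularization path has the same limit as for i.i.d. sampling from $\rho$, whatever $T$ is. The choice $T=I$ gives a consistent algorithm whose regularization path is inconsistent.

*Remark 4:* Let $K(x,t)=e^{-|x-t|^2/2}$ on $\mathbb R^d$, and let $\rho$ be supported on the zero set of a nonzero polynomial $p$, such as a sphere. Assumption 3 holds by analyticity. The functions $(x-t)^\alpha K_t(x)/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, are orthonormal, and $pK_t\in N_\rho$. Hence
$$\|PK_t\|^2\ge\frac{p(t)^2}{\|pK_t\|^2}=\frac{p(t)^2}{\sum_\alpha|\partial^\alpha p(t)|^2/\alpha!}.$$
The right side tends to $1$ along any ray on which the leading form of $p$ is nonzero, while $K_t\to0$ weakly. Thus Condition 4 holds and $\dim N_\rho=\infty$.

*Remark 5:* The eigenvalue-wise condition of [5] asks that, for each $i$, the $i$-th largest eigenvalue of the covariance accumulated over a fixed window stay away from zero. If $\rho$ in Remark 4 has infinite support, every admissible stream satisfies it, because $\Sigma_k\ge\Sigma_\rho/2$ and $\Sigma_\rho$ has infinite rank. Read literally, the condition therefore permits a null space, even for i.i.d. data. The consistency statements of [5] need a hypothesis that excludes this, such as the operator bound in [6].

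*Theorem 3:* Suppose that Assumption 3 and Conditions 1-2 hold. Let $\mathscr X=\mathbb R^d$, and let $K\ne0$ be translation invariant with $K(x,0)\to0$ as $|x|\to\infty$. Then, for every dense sequence in $\mathbb R^d$, the limit maps of its rearrangements are exactly the firmly nonexpansive operators on $\mathscr H_K$.

*Remark 6:* Every term of the sequence is used exactly once, and the order does not depend on $f^\star$ or the noise. For example, fix $c\in\mathbb R^d$. Almost every i.i.d. sample from a distribution with full support can be ordered so that the algorithm learns $\frac12(f^\star(x)+f^\star(x+c))$ for every $f^\star$.

*Corollary 1:* Suppose that Conditions 1-2 hold, $\mathscr X=\mathbb R^d$, and
$$K(x,t)=\int_{\mathbb R^d}\cos(\xi\cdot(x-t))\,S(|\xi|)\,d\xi,$$
where $S$ is positive, continuous and decreasing on $[0,\infty)$, with $\int(1+|\xi|^2)S(|\xi|)\,d\xi<\infty$. The following are equivalent.

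(A) $\int_1^\infty r^{-2}\log S(r)\,dr=-\infty$.

(B) The conclusion of Theorem 3 holds.

(C) Every firmly nonexpansive operator is the limit map of some independent stream.

Thus the rearrangement theorem holds for the Gaussian kernel and for the non-analytic kernel with $S(r)=e^{-r/\log(e+r)}$. It fails for every $C^2$ Matérn kernel.

## IV. PROOFS OF MAIN RESULTS

### A. Comparison With a Deterministic Sequence

Conditions 1-2 are assumed throughout this section.

*Lemma 1:* There are $k_0$ and $C$, depending only on $\kappa$ and the tuning sequences, with the following property. Let $k\ge k_0$, write $a=a(k)$ and $\lambda=\lambda(k)$, and for deterministic $g_k,g_{k+1}\in\mathscr H_K$ put
$$r_k=\frac{g_{k+1}-g_k}{\gamma_k}+\frac{\Sigma_k(g_k-f^\star)}{\lambda}+g_k.\tag{4}$$
Then $D_k=\mathbb E\|f_k-g_k\|^2$ satisfies
$$\begin{aligned}D_{k+1}\le{}&(1-\gamma_k/2)D_k+\gamma_k\mathbb E\langle r_k,\lambda(\Sigma_{k|k-1}+\lambda I)^{-1}r_k\rangle\\&+C\gamma_k\Big(\frac a\lambda+\frac{\varphi^2(k)}{\lambda^2}\Big)\big(\beta+\|g_k-f^\star\|^2+\lambda^2\|r_k\|^2\big).\end{aligned}\tag{5}$$
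The expectation in the first line is at most $\|r_k\|^2$.

*Proof.* Put $\delta=f_k-g_k$, $u=g_k-f^\star$ and $G=\Sigma_{k|k-1}+\lambda I$. Then $f_{k+1}-g_{k+1}=\delta-a\Delta$, where
$$\Delta=(H_k+\lambda I)\delta+(H_k-\Sigma_k)u+\lambda r_k-v(k)K_{x(k)}.$$
We have $\mathbb E\|\Delta\|^2\le C_1(D_k+\beta+\|u\|^2+\lambda^2\|r_k\|^2)$. By Assumption 1,
$$\mathbb E\langle\delta,\Delta\rangle=\mathbb E\langle\delta,G\delta+\lambda r_k\rangle+\mathbb E\langle\delta,(\Sigma_{k|k-1}-\Sigma_k)u\rangle.$$
The two terms satisfy
$$-2\langle\delta,G\delta+\lambda r_k\rangle\le-\lambda\|\delta\|^2+\lambda^2\langle r_k,G^{-1}r_k\rangle,$$
$$2|\mathbb E\langle\delta,(\Sigma_{k|k-1}-\Sigma_k)u\rangle|\le\lambda D_k/4+4\varphi^2(k)\|u\|^2/\lambda.$$
Expand $\mathbb E\|\delta-a\Delta\|^2$ and choose $k_0$ so that $C_1a\le\lambda/4$ and $\gamma_k\le1$ for $k\ge k_0$. ∎

If $g_k$ is bounded, then $\mathbb E\|f_{k+1}-f_k\|^2\le Ca^2(k)(1+D_k)$. If also $g_{k+1}-g_k\to0$, it follows that, whatever the inputs,
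$$D_{k+1}\le(1+o(1))D_k+o(1).\tag{6}$$

*Lemma 2:* Let $D_k,\varepsilon_k\ge0$ satisfy $D_{k+1}\le(1-\gamma_k/2)D_k+\gamma_k\varepsilon_k$ for large $k$, except possibly at instants $j_1<j_2<\cdots$ at which (6) holds. If $\liminf_n(s_{j_{n+1}}-s_{j_n})>0$, then $\limsup D_k\le2\limsup\varepsilon_k$.

*Proof.* Take $c>2\limsup\varepsilon_k$. For large $k$, the quantity $(D_k-c)_+$ shrinks at least by the factor $1-\gamma_k/2$ at an ordinary instant, and satisfies (6) at an exceptional one. Between consecutive exceptional instants, the product of these factors is eventually bounded by a constant less than $1$. Since $s_k\to\infty$, we get $(D_k-c)_+\to0$. ∎

**Proof of Proposition 1.** Take $v=0$ and $f_0=0$, and put $e_k=f_k-f^\star$. For large $k$, (1) gives $\|e_{k+1}\|\le(1-\gamma_k)\|e_k\|+\gamma_k\|f^\star\|$. Hence, uniformly over the inputs,
$$\|f_k\|\le C\|f^\star\|.\tag{7}$$
Consequently,
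$$\|e_{k+1}\|^2=\|e_k\|^2-2a(k)e_k(x(k))^2-2\gamma_k\langle e_k,f_k\rangle+\mathcal O(a^2(k)).$$
Let $g=Tf^\star$ and $e=g-f^\star$. Taking expectations and summing, with $a^2(k)=o(\gamma_k)$, gives
$$\frac1{s_n}\sum_{k<n}a(k)\,\mathbb E\,e_k(x(k))^2\to-\langle e,g\rangle.\tag{8}$$
The left side is nonnegative, which proves (i).

For an independent stream, $\mathbb E\,e_k(x(k))^2\ge\int\bar e_k^2\,d\rho_k$, where $\bar e_k=\mathbb Ee_k\to e$. In case (ii), these integrals tend to $\int e^2d\rho$. Since $s_n^{-1}\sum_{k<n}a(k)\to\infty$, (8) forces $\int e^2d\rho=0$.

For (iii), suppose that the projection $T$ onto $e^\perp$ is a limit map, and take $f^\star=Th-e$. Then $g=Th$, $g-f^\star=e$, and the limit in (8) is zero. Since $\bar e_k\to e$ uniformly, $|h|\le C|\bar e_k|$ on $\mathscr X$ for large $k$. Therefore
$$\sum_{k<n}a(k)\int|\bar e_kh|\,d\rho_k=o(s_n).$$
Sum the identity
$$\langle\mathbb Ef_{k+1}-\mathbb Ef_k,h\rangle=-a(k)\int\bar e_kh\,d\rho_k-\gamma_k\langle\mathbb Ef_k,h\rangle$$
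and divide by $s_n$. This gives $\langle g,h\rangle=0$, contradicting $\langle g,h\rangle=\|Th\|^2>0$. ∎

**Proof of Theorem 1.** Fix a small $\eta>0$. Given a large $k$, let $k'$ be the first index with $s_{k'}-s_k\ge\eta$. By (2) and Condition 3,
$$\|\Sigma_j-\Sigma_k\|+|\lambda(j)-\lambda(k)|\le C\eta\lambda(k),\qquad k\le j\le k',\tag{9}$$
with $C$ independent of $\eta$. In particular, $\lambda(j)\ge\lambda(k)/2$.

Suppose that $f_\lambda(k)\to g$. Partition time into consecutive windows $[k,k')$ and set $g_j=f_\lambda(k)$ on each window. By (4) and (9), $\|r_j\|\le C\eta$ except at the last instant of a window, where (6) holds. Lemmas 1-2 give $\limsup\mathbb E\|f_j-g\|^2\le C\eta^2$. Let $\eta\to0$.

Conversely, suppose that $f_j\to g$ in mean square, and put $m_j=\mathbb Ef_j$. Testing against deterministic unit vectors gives
$$\|\mathbb E[(\Sigma_{j|j-1}-\Sigma_j)(f_j-f^\star)]\|\le C\varphi(j).$$
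Thus, for $k\le j<k'$,
$$m_j-m_{j+1}=a(j)\big[(\Sigma_k+\lambda(k)I)(m_j-f_\lambda(k))+\lambda(k)(\mathcal O(\eta)+o(1))\big].$$
Let $\bar m_k$ be the average of these $m_j$ with weights $a(j)$. Sum over the window, apply $(\Sigma_k+\lambda(k)I)^{-1}$, and use $\lambda(k)\sum_{k\le j<k'}a(j)\ge\eta$. We obtain
$$\|\bar m_k-f_\lambda(k)\|\le\eta^{-1}\|m_k-m_{k'}\|+C\eta+o(1).$$
Hence $\limsup\|g-f_\lambda(k)\|\le C\eta$, and again we let $\eta\to0$. Finally, a strong limit of the self-adjoint operators $(\Sigma_k+\lambda(k)I)^{-1}\Sigma_k$ is self-adjoint. ∎

### B. Control by Four Sampling Points

Assume now Assumption 3. Let $N$ be any closed infinite-dimensional subspace of $\mathscr H_K$, let $P$ be its orthogonal projection, and put $\psi(x)=PK_x$. Since $K\in C^2$, the map $\psi$ is $C^1$ [15, Lemma 4.34]. For $f\in N$ we have $\langle f,\psi(x)\rangle=f(x)$. Hence $\psi(O)$ spans a dense subspace of $N$ for every nonempty open set $O$.

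For a finite set or tuple $F$ of points, let $P_F$ be the orthogonal projection onto $\{f\in N:f|_F=0\}$. If $z=(z_1,z_2,z_3)$ and the $\psi(z_i)$ are independent, let $w_1,w_2,w_3$ be their dual basis in their span. Call $z$ *regular* if

- $\langle w_1,w_2\rangle\ne0$ and $\langle w_1,w_3\rangle\neq0$, and
- for some $\xi_1,\xi_2,\xi_3\in\mathbb R^d$, the six vectors $\psi(z_i),\partial_{\xi_i}\psi(z_i)$ are independent.

A quadruple $Z=(z,z_4)$ is *regular* if $z$ is regular and $P_z\psi(z_4)\ne0$.

*Lemma 3:* Regular quadruples are dense in $\mathscr X^4$.

*Proof.* Let $W\subset N$ be finite-dimensional. We claim that every nonempty open set contains a point $x$ such that $\psi(x)$ and some $\partial_\xi\psi(x)$ are independent modulo $W$. The component of $\psi$ orthogonal to $W$ is nonzero on some ball in that set. If the claim failed, its direction would be constant on the ball. The image of the ball would then span a finite-dimensional space, which is impossible.

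Use the claim to choose $z_3$ and then $z_2$ in prescribed open sets. If $G$ is the Gram matrix of the three features, then
$$\langle w_1,w_2\rangle=(G^{-1})_{12}=-\frac{h(z_1)}{\det G},\qquad h=G_{33}\psi(z_2)-G_{23}\psi(z_3).$$
The function $h$ is nonzero and does not depend on $z_1$. By Assumption 3, it is nonzero on a dense open set. The same holds for the function corresponding to $\langle w_1,w_3\rangle$. Apply the claim within the intersection of these sets to choose $z_1$, and once more to choose $z_4$. ∎

*Lemma 4:* Let $z$ be regular, let $\mathscr U$ be a neighborhood of $z$, and let $B$ be a finite-rank skew-adjoint operator on $M=\operatorname{ran}P_z$. For all $\varepsilon,\eta>0$, there are triples $z^1,\dots,z^m\in\mathscr U$ such that the products $W_j=P_{z^j}\cdots P_{z^1}$, restricted to $M$, satisfy
$$\|W_m-e^B\|\le\eta,\qquad\max_j\|W_j-I\|\le\|B\|+\varepsilon+\eta.$$

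*Proof.* Shrink $\mathscr U$ so that the three features are independent throughout it, and fix $\varepsilon$.

*Step 1: A Lie algebra.* Call an orthogonal operator $U$ on $M$ *$r$-realizable* if, for every $\eta>0$, some sequence in $\mathscr U$ satisfies $\|W_m-U\|\le\eta$ and $\max_j\|W_j-I\|\le r+\eta$ on $M$. A norm limit of $r_n$-realizable operators is $r$-realizable if $\limsup r_n\le r$. Since projections are contractions, concatenation shows that a product $U_l\cdots U_1$ of $r$-realizable operators is realizable with constant $r+\max_{j<l}\|U_j\cdots U_1-I\|$.

Let $\mathfrak g$ be the set of bounded skew-adjoint $B$ on $M$ such that $e^{tB}$ is $(\varepsilon+|t|\|B\|)$-realizable for all real $t$. It is norm closed. Suppose that
$$U_n=I+B/n+o(1/n)\quad\text{is }(\varepsilon+o(1))\text{-realizable}.\tag{10}$$
For $t\ge0$, we have $U_n^{\lfloor tn\rfloor}\to e^{tB}$, and $\|U_n^j-I\|\le t\|B\|+o(1)$ for $j\le tn$. Thus $B\in\mathfrak g$ whenever (10) can be achieved for both $B$ and $-B$. For $B,B'\in\mathfrak g$, apply this to
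$$e^{B/n}e^{B'/n}\quad\text{and}\quad e^{B/\sqrt n}e^{B'/\sqrt n}e^{-B/\sqrt n}e^{-B'/\sqrt n}.$$
It follows that $\mathfrak g$ is a Lie algebra. We must show that it contains $p\wedge q$ for all $p,q\in M$.

*Step 2: Transport.* For a piecewise $C^1$ path $z(t)$ in $\mathscr U$, put $\Pi(t)=P_{z(t)}$ and solve
$$V'=\Pi'V,\qquad V(0)=\Pi(0).$$
Since $\Pi\Pi'\Pi=0$, the operator $X=(I-\Pi)V$ satisfies $X'=-\Pi\Pi'X$, and hence vanishes. Then $\Pi V'=0$, so $V(t)$ maps $\operatorname{ran}\Pi(0)$ isometrically into $\operatorname{ran}\Pi(t)$.

On each smooth piece, $\Pi(t+h)V(t)=V(t+h)+o(h)$ uniformly in $t$. Therefore the partial products of projections along fine partitions converge uniformly to $V(t)$. In particular, transport along the reversed path is $V^*$, so the isometry is onto. Transport around a loop based at $z$ is $\big(\int\|\Pi'\|dt\big)$-realizable.

*Step 3: Small loops.* When the $i$-th point moves with velocity $\xi$, differentiation of the projection gives
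$$\Pi'=-(u\otimes w_i+w_i\otimes u),\qquad u=\Pi\,\partial_\xi\psi(z_i).\tag{11}$$
Here all quantities are evaluated at the current triple. From a given triple, with projection $\Pi_0$, displace the $i$-th point by $\sigma\xi$ and the $j$-th by $\tau\tilde\xi$. Let $(\sigma,\tau)$ traverse the boundary of $[0,h]^2$, and let $u,\tilde u$ be the corresponding vectors in (11). With $\Gamma=\Pi-\Pi_0$, we have $V=\Pi_0+\Gamma\Pi_0+\mathcal O(h^2)$. The transport around the square is therefore
$$\begin{aligned}\Pi_0+\Big(\oint\Gamma'\Gamma\,dt\Big)\Pi_0+\mathcal O(h^3)&=\Pi_0\pm h^2[\partial_\sigma\Pi,\partial_\tau\Pi]\Pi_0+o(h^2)\\&=\Pi_0\pm h^2\langle w_i,w_j\rangle\,u\wedge\tilde u+o(h^2),\end{aligned}$$
with the sign determined by the orientation.

For $x$ near $z_1$, let $V_x$ be the transport along the segment from $z$ to $(x,z_2,z_3)$. Follow this segment, traverse a square with $h=n^{-1/2}$, and return. If $x$ is close enough to $z_1$, these loops satisfy (10) for both orientations. Also, $\langle w_1,w_2\rangle$ remains nonzero. Hence
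$$p_\xi(x)\wedge q(x)\in\mathfrak g\quad\text{for all }\xi\in\mathbb R^d,\tag{12}$$
where $p_\xi(x)=V_x^*\partial_\xi\psi(x)$ and $q(x)=V_x^*\partial_{\xi_2}\psi(z_2)$. Squares based at $z$ similarly give $u_1\wedge u_2,\ u_1\wedge u_3\in\mathfrak g$, where the vectors $u_i=P_z\partial_{\xi_i}\psi(z_i)$ are independent.

*Step 4: Generation.* For nonzero $w\in M$, define the closed subspace $E_w=\{p\in M:w\wedge p\in\mathfrak g\}$. For skew-adjoint $B$,
$$[B,p\wedge q]=Bp\wedge q+p\wedge Bq.$$
In particular, $[w\wedge p,w\wedge q]=-\|w\|^2p\wedge q$ when $p,q\perp w$. Thus $p\wedge q\in\mathfrak g$ for all $p,q\in E_w$. Put $E=E_{u_1}$, which contains $u_1,u_2,u_3$. The preceding property, applied to $E$ and to $E_w$, shows that $E_w=E$ for every nonzero $w\in E$.

Every $B=p\wedge q\in\mathfrak g$ leaves $E$ invariant. Indeed, since $\dim E\ge3$, some nonzero $w\in E$ satisfies $Bw=0$. For $f\in E$, we then have $w\wedge Bf=[B,w\wedge f]\in\mathfrak g$, so $Bf\in E$.

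Take $B=p_{\xi_1}(x)\wedge q(x)$. For $x$ near $z_1$, this is close to $u_1\wedge u_2$, so $Bu_1\ne0$. The vectors $Bu_1,B^2u_1\in E$ are nonzero and orthogonal, so they span the range of $B$. Thus $q(x)$ is a nonzero element of $E$. By (12), $p_\xi(x)\in E$ for every $\xi$.

Finally, let $f\in M$ be orthogonal to $E$. Along $x=z_1+t\xi$, (11) gives
$$\frac d{dt}V_xf=-\langle f,p_\xi(x)\rangle w_1=0.$$
So $f=V_xf$, which vanishes at $x$. This holds for all $x$ near $z_1$, and Assumption 3 gives $f=0$. Hence $E=M$. ∎

The next lemma converts products of projections into sampling distributions.

*Lemma 5:* Let $Z$ be a regular quadruple, let $Q=P_Z$, let $A=QAQ$ be accretive and of finite rank, and let $\varepsilon>0$. There are nonnegative measures $\nu(s)$ and contractions $Y(s)=PY(s)P$, periodic in $s\in\mathbb R$, with the following properties.

(i) All $\nu(s)$ are carried by one finite set within distance $\varepsilon$ of the points of $Z$. The family is Lipschitz in total variation and vanishes on a nontrivial interval containing $0$.

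(ii) $Y'=P-Y-P\Sigma_{\nu(s)}Y$.

(iii) For all $s$, $\|Y(s)-(I+A)^{-1}Q\|\le\varepsilon$ and $\|P_{\operatorname{supp}\nu(s)}Q-Q\|\le\varepsilon$.

*Proof.* We work on $N$ and extend $Y$ by zero to $N^\perp$ at the end. Let $\tau>0$ be small. Implied constants depend only on $A$.

Write $A=B+\sum_ic_ib_i\otimes b_i$, where $B=QBQ$ is skew-adjoint, $c_i\ge0$, and the finitely many $b_i\in\operatorname{ran}Q$ are orthonormal. Let $w$ be the unit vector along $P_z\psi(z_4)$, so that $Q=P_z-w\otimes w$. Choose $\theta_i=\mathcal O(\sqrt\tau)$ with $\cos\theta_i=1-\tau c_i$. Then
$$Qe^{\theta_ib_i\wedge w}Q=Q-\tau c_ib_i\otimes b_i.$$
Start with $Q$, apply each of these rotations followed by $Q$, and finish with $e^{-\tau B}$. Realize the rotations by Lemma 4, with $\sqrt\tau$ and $\tau^2$ as its parameters $\varepsilon$ and $\eta$. This gives sets $F_1=Z,F_2,\dots,F_m$, each equal to $Z$ or a triple near $z$, such that $W_j=P_{F_j}\cdots P_{F_1}$ satisfies
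$$W_m=Q-\tau A+\mathcal O(\tau^2),\qquad\max_j\|W_j-Q\|=\mathcal O(\sqrt\tau).$$
Take the neighborhood in Lemma 4 so small that each triple is within $\varepsilon$ of $z$ and has its projection within $\varepsilon$ of $P_z$. Then $\|P_{F_j}Q-Q\|\le\varepsilon$ for all $j$.

Divide $[0,\tau^2]$ into $m$ intervals. On the $j$-th, let $\nu(s)$ be the counting measure of $F_j$ multiplied by a tent function that vanishes at the endpoints and has integral $L$. Set $\nu=0$ on $[\tau^2,\tau]$ and extend with period $\tau$. This gives (i) and the second inequality in (iii).

Let $R(s,t)$ be the propagator of $f'=-P\Sigma_{\nu(s)}f$. It is a contraction for $s\ge t$. For $A_F=\sum_{x\in F}\psi(x)\otimes\psi(x)$, we have $e^{-cA_F}\to P_F$ in norm as $c\to\infty$, and
$$\|e^{-cA_F}f-f\|\le\|P_Ff-f\|,\qquad c\ge0.$$
The first fact controls $R$ at the endpoints of the $m$ intervals, and the second controls it inside them. For large $L$, we obtain
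$$R(\tau^2,0)=Q-\tau A+\mathcal O(\tau^2),\qquad R(s,0)Q=Q+\mathcal O(\sqrt\tau)\quad(0\le s\le\tau^2).\tag{13}$$

Define $Y(s)=\int_{-\infty}^se^{t-s}R(s,t)\,dt$. It is periodic, has norm at most $1$, and satisfies (ii). Put $Y_+=Y(\tau^2)$. On $[\tau^2,\tau]$ we have $Y'=I-Y$. Hence $Y=Y_++\mathcal O(\tau)$ there, and
$$Y(0)=Y(\tau)=Y_++\tau(I-Y_+)+\mathcal O(\tau^2).$$
On $[0,\tau^2]$, variation of constants gives $Y(s)=R(s,0)Y(0)+\mathcal O(\tau^2)$. Therefore
$$Y_+=QY_++\tau(Q-QY_+-AY_+)+\mathcal O(\tau^2).$$
Applying $I-Q$ gives $(I-Q)Y_+=\mathcal O(\tau^2)$. Applying $Q$ gives $(I+A)QY_+=Q+\mathcal O(\tau)$. Thus $Y_+=(I+A)^{-1}Q+\mathcal O(\tau)$. By (13), $Y(s)=(I+A)^{-1}Q+\mathcal O(\sqrt\tau)$ throughout the period, which proves (iii) for small $\tau$. ∎

### C. Construction of the Input Streams

Theorems 2 and 3 share the following construction. Suppose that $Z_n$ are regular quadruples and that $Q_n=P_{Z_n}$ converges strongly to an orthogonal projection $Q$. Let $T$ be firmly nonexpansive, and suppose that $J=I-T$ has range in $\operatorname{ran}Q$. The inequality $\|Jf\|^2\le\langle Jf,f\rangle$ then gives $J=QJQ$.

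*Choice of quadruples.* If $P$ satisfies the escape condition, we can take $Q=P$. Indeed, by weak convergence we can choose four of the unit vectors $\psi(t_j)/\|\psi(t_j)\|$, with $j\ge n$, whose mutual inner products have modulus at most $1/10$. Use Lemma 3 to perturb these points to a regular $Z_n$, changing the unit vectors by at most $1/(100n)$. The new unit vectors $e_{n,i}$ tend weakly to zero and have Gram matrix at least $I/2$. Hence
$$\|(P-Q_n)f\|^2\le2\sum_{i=1}^4\langle f,e_{n,i}\rangle^2\to0.$$

*Approximation of $J$.* We use Minty's correspondence between firmly nonexpansive operators and resolvents [16]. For $0<\theta<1$, the operator $(1-\theta)J+\theta I$ is firmly nonexpansive and coercive, and it commutes with $Q$. It therefore equals $(I+A)^{-1}$ for a bounded accretive $A$ commuting with $Q$.

Let $E_n$ be finite-rank orthogonal projections increasing to $I$. The accretive operators $A_n=Q_nE_nAE_nQ_n$ converge strongly to $QAQ$. Hence
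$$(I+A_n)^{-1}Q_n\to J+\theta(Q-J)\quad\text{strongly}.$$
Let $\theta\to0$ and use a diagonal argument, which is possible by separability. After passing to a subsequence, we have finite-rank accretive operators $A_n=Q_nA_nQ_n$ with $(I+A_n)^{-1}Q_n\to J$ strongly. Apply Lemma 5 with tolerances tending to zero. The resulting families $\nu_n,Y_n$ satisfy
$$\sup_s\|(Y_n(s)-J)f\|\to0\quad\text{for every }f.$$

*Stages.* Let $C_n$ bound the mass of $\nu_n$ and the Lipschitz constants of $\nu_n$ and $Y_n'$. Choose $k_0<k_1<k_2<\cdots$ so that
$$s_{k_{n+1}}-s_{k_n}\ge1,\qquad\nu_n(s_{k_{n+1}}-s_{k_n})=0,\qquad C_n(\lambda(k_n)+\gamma_{k_n})\le\frac1{2n}.$$
Since $\gamma_k\to0$ and $\nu_n$ vanishes on an interval in every period, each $k_n$ can be taken as large as desired.

For $k_n\le k<k_{n+1}$, put
$$\mu_k=\nu_n(s_k-s_{k_n}),\qquad J_k=Y_n(s_k-s_{k_n}),\qquad g_k=f^\star-J_kf^\star.$$
Then $g_k\to Tf^\star$. For probability measures $\pi_k$ specified below, define
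$$\rho_k=c_k\pi_k+\lambda(k)\mu_k,\qquad c_k=1-\lambda(k)|\mu_k|\ge\tfrac12.\tag{14}$$
Except at the last instant of a stage, Lemma 5(ii) shows that the residual (4) is
$$r_k=(I-P)(f^\star-\Sigma_{\mu_k}J_kf^\star)-\frac{c_k}{\lambda(k)}\Sigma_{\pi_k}J_kf^\star+\mathcal O(\|f^\star\|/n).\tag{15}$$

**Proof of Theorem 2.** Necessity in (a) is Proposition 1. For the converse, take $N=N_\rho$ and $Q=P$. For (b), take the same $N$ and a fixed regular quadruple $Z_n=Z$ in $O$, with tolerances so small that every $\nu_n$ is carried by $O$. In both cases, set $\pi_k=\rho$, set $\rho_k=\rho$ for $k<k_1$, and sample independently.

By (14), $\rho_k\ge\rho/2$, and $|\rho_k-\rho|\le1/n$ in stage $n$. Throughout that stage, including its last instant,
$$|\rho_{k+1}-\rho_k|\le2C_n\big(\lambda(k)-\lambda(k+1)+\lambda(k)\gamma_k\big)\le CC_na(k)\lambda^2(k).$$
Choose $k_n$ so large that $\omega(k)\ge CC_n$ for all $k\ge k_n$. Then (3) holds.

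Put $R_k=\lambda(k)(\Sigma_k+\lambda(k)I)^{-1}$. We have
$$0\le R_k\le\bar R_k:=\lambda(k)(\Sigma_\rho/2+\lambda(k)I)^{-1},$$
and $\bar R_k\to P$ strongly. The middle term of (15) vanishes, because $J_k$ maps into $N_\rho$. Also, $\bar R_k^{1/2}(I-P)f^\star\to0$, and
$$\|\bar R_k^{1/2}(I-P)\Sigma_{\mu_k}J_kf^\star\|\le\sqrt\kappa\,C_n\|f^\star\|\max_x\|\bar R_k^{1/2}(I-P)K_x\|,$$
where $x$ ranges over the finite set carrying $\nu_n$. A sufficiently large $k_n$, independent of $f^\star$, makes this at most $\|f^\star\|/n$ for $k\geq k_n$.

Thus $\langle r_k,R_kr_k\rangle\to0$ away from the last instants of the stages, and at those instants (6) holds. Lemmas 1-2 give $\mathbb E\|f_k-g_k\|^2\to0$. Hence $T$ is the limit map.

It remains to identify the regularization path $f_\lambda(k)=f^\star-R_kf^\star$ in (a). For $f\in N_\rho^\perp$, the bound $R_k\le\bar R_k$ gives $R_kf\to0$. For $f\in N_\rho$, put $h_k=P_{\operatorname{supp}\mu_k}f$. Lemma 5(iii) and $Q_n\to P$ imply $h_k\to f$. Since $\Sigma_kh_k=0$, we have $R_kh_k=h_k$, and so $R_kf\to f$. Therefore $R_k\to P$ strongly. ∎

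**Proof of Theorem 3.** Necessity is again Proposition 1. The vectors $K_x$ have constant positive norm and tend weakly to zero as $|x|\to\infty$. We may therefore use the construction with $N=\mathscr H_K$ and $Q=P=I$.

Let $\{b_j\}_{j\ge1}$ be an orthonormal basis, and let a superscript $j$ refer to the case $f^\star=b_j$, $f_0=0$, $v=0$. By dominated convergence, there are points $p_k$ with
$$\sum_j2^{-j}|(J_kb_j)(p_k)|^2\le\lambda^2(k)/k.$$
Let $\pi_k$ be the unit mass at $p_k$. By (15), $\sum_j2^{-j}\|r_k^j\|^2\to0$ away from the last instants of the stages.

We choose the inputs successively from the given sequence, controlling
$$D_k=\sum_j2^{-j}\|f_k^j-g_k^j\|^2.$$
Before $k_1$, and at the last instant of every stage, take the unused term with the smallest index. This ensures that every term is eventually used. At these instants $D_k$ satisfies (6), by (7) and dominated convergence.

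At any other instant, the past inputs are already fixed. If $x(k)$ were drawn from $\rho_k$, summing (5) over $j$ with weights $2^{-j}$ would give
$$\mathbb ED_{k+1}\le(1-\gamma_k/2)D_k+\gamma_k\varepsilon_k,$$
where $\varepsilon_k\to0$ does not depend on the past choices. Some value of $x(k)$ satisfies the same bound. Moreover, $D_{k+1}$ is continuous in $x(k)$, and the unused terms are dense. We can thus choose an unused term satisfying the bound with $\varepsilon_k+1/k$ in place of $\varepsilon_k$.

Lemma 2 gives $D_k\to0$, so $f_k^j\to Tb_j$ for every $j$. By linearity and (7), the noise-free iterates starting from zero converge to $Tf^\star$ for every $f^\star$. A general initial value and noise add a solution of (1) with $f^\star=0$. That solution tends to zero in mean square, by Lemmas 1-2 with $g_k=r_k=0$. ∎

**Proof of Corollary 1.** We use two results of Levinson type, as given in [17, Lemma 2.2 and Theorem 1.1(b)]. Let $\Theta:[0,\infty)\to[0,\infty)$ increase to infinity.

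- (L1) Suppose that $\int_1^\infty\Theta(r)r^{-2}dr=\infty$. Consider the continuous functions $\phi$ on $\mathbb R^d$ with $\phi(\xi)e^{-\Theta(|\xi|)}\to0$ at infinity, normed by $\sup|\phi(\xi)|e^{-\Theta(|\xi|)}$. The exponentials $e^{i\xi\cdot x}$, with $x$ in any fixed neighborhood of $0$, span a dense subspace.
- (L2) If that integral is finite, there is a nonzero $h_1\in C_c(\mathbb R)$ with $|\hat h_1(t)|\le Ce^{-\Theta(t)}$ for $t>1$.

The space $\mathscr H_K$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}F(\xi)\,d\xi$ with $\|f\|^2=\int|F(\xi)|^2/S(|\xi|)\,d\xi<\infty$.

Assume (A). Monotonicity and the moment condition give $S(r)=\mathcal O(r^{-d-2})$. Put $c=1/(d+3)$ and $\Theta=c\log(S(0)/S)$. Then
$$\int|F(\xi)|e^{\Theta(|\xi|)}d\xi\le C\|f\|\Big(\int S(|\xi|)^{1-2c}d\xi\Big)^{1/2}<\infty.$$
If $f$ vanishes near $x_0$, integration against $e^{i\xi\cdot x_0}F(\xi)$ is a continuous functional that annihilates the exponentials in (L1). Hence $F=0$. The kernel is $C^2$ by the moment condition, and vanishes at infinity by the Riemann-Lebesgue lemma. Theorem 3 now gives (B), and (B) implies (C).

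If (A) fails, apply (L2) with $\Theta(r)=\log(S(0)/S(\sqrt d\,r))$. Convolving $h_1$ with its reflection gives a nonzero $h_2\in C_c(\mathbb R)$ with $|\hat h_2(t)|\le CS(\sqrt d|t|)$ for all $t$. The Fourier transform of $\prod_ih_2(x_i)$ is then bounded by $CS(|\xi|)$. The real or imaginary part of this product is therefore a nonzero compactly supported $h\in\mathscr H_K$.

For small $\eta$, the function $e(x)=\int_{|\xi|<\eta}\cos(\xi\cdot x)\,d\xi$ belongs to $\mathscr H_K$ and is positive on a neighborhood of $\operatorname{supp}h$. The pair $e,h$ satisfies Proposition 1(iii), so (C) fails. ∎

## V. CONCLUSION

Up to drift of order $a(k)\lambda^2(k)$, the regularization path determines whether the online algorithm converges and what its limit is. Beyond that order, for the Gaussian kernel and the other kernels covered by Theorems 2-3, the only restrictions left are firm nonexpansiveness and exactness on the support of the limiting distribution, when there is one. The constructions give no convergence rate, and their stages may be very long. It remains open to describe all limit maps for Matérn kernels, and to decide whether fewer than four points suffice in Theorem 2(b).
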